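# The gain of score-and-search over fixed-level tests in Gaussian networks of dynamic systems

Claude

*Autonomous unpublished manuscript*

***Abstract*— The structure of a dynamic network can be inferred by testing separation relations or by maximizing a likelihood score. Simulations suggest that the score needs less data. This article determines, up to logarithmic factors, how large the saving can be. We consider fully observed Gaussian networks with $n$ nodes, $L$ lags, direct feedthroughs and no algebraic loops. A test-based method may process in any way the accept/reject outcomes of all likelihood ratio tests of separation, with one level fixed in advance for each possible edge. For every $M_0$ above a polynomial in $n$ and $L$, we construct a family of faithful, weakly coupled networks that the Bayesian Information Criterion recovers from $M_0$ samples, while every test-based method needs $\Omega(n^2\sqrt L/\ln n)$ times as many. Conversely, assume a spectrum bounded above and below and records of at least polynomial length. Then a test-based method succeeds with $O(n^2\sqrt L\ln n)$ times the data that any method needs to exclude the rival structures. Adding one likelihood evaluation per candidate graph lowers this factor to $O(n^{3/2}\sqrt L\ln n)$.**

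## I. Introduction

When a network has to be reconstructed from passive observations, the length of the available record is often the binding constraint. One family of methods tests whether pairs of signals are separated by other signals and assembles a graph from the outcomes [2], [3], [4]. A second family searches for the graph with the best penalized likelihood. Biparva and Materassi [1] applied the second approach to dynamic networks with direct feedthroughs and studied its consistency. Their motivation was a lower sample complexity, which they supported with simulations.

Existing theory does not say how much is lost by using tests. The work in [5] shows that tests and scores can be made to select the same graph when the order of the nodes is known. The guarantees for the PC algorithm [6] rest on strong faithfulness, which is restrictive [7], whereas the analysis of the penalized likelihood in [8] uses different conditions. However, a weakness of one algorithm is not a weakness of tests: the sparsest permutation algorithm [9] uses only tests and does not need faithfulness. On polyforests, a test-based method is even minimax optimal [10]. Lower bounds such as the one in [11] count tests whose answers are exact, and the comparisons in [12], [13] are empirical. We know of no earlier sample lower bound that separates the score from all ways of processing test outcomes in fully observed networks.

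This article gives such a bound and a nearly matching converse. The networks are Gaussian, with finite impulse responses and no algebraic loops. Each test treats the past of a node as one block. Its level may depend on the pair being tested, but not on the conditioning set or on the data. Let $\Delta$ be the Kullback–Leibler rate from the network to the nearest inequivalent structure with no more parameters. For spectra bounded above and below, and records whose length $M$ exceeds a polynomial in $n$ and $L$, we prove the following.

- Every method needs $M\gtrsim1/\Delta$ to exclude the rival structures (Proposition 1).
- On a family of weakly coupled networks, the Bayesian Information Criterion (BIC) attains this limit, while every test-based method needs a further factor of order $n^2\sqrt L/\ln n$. A factor of order $n\sqrt L/\ln n$ occurs already in graphs of degree five (Theorem 1).
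- A test-based method recovers every network once $M\gtrsim n^2\sqrt L\ln n/\Delta$, without faithfulness (Theorem 2).
- A search that also uses the likelihood needs only $M\gtrsim n^{3/2}\sqrt L\ln n/\Delta$ (Theorem 3). Hence tests are polynomially suboptimal in the minimax sense as well.

The source of the gain is simple. The estimated transfer functions predict the direction in which a wrong orientation of the feedthroughs will violate the separation relations. A comparison of two likelihoods looks along that single direction. The tests look separately at about $n^2$ small violations, each in $L$ dimensions. The advantage of a directed statistic is familiar from regression with many instruments [14].

Section II introduces the models and Section III formulates the problem. Section IV collects preliminary estimates, and Section V contains the main results.

## II. Generative class of models

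We use the models and the graphs of [1], restricted to finite impulse responses.

**Definition 1** (Gaussian LDIM of order $L$). *A Gaussian Linear Dynamic Influence Model (LDIM) of order $L\ge1$ is the stationary process $y=(y_1,\dots,y_n)^T$, $n\ge2$, defined by*
$$y=H(z)y+e,\qquad H(z)=\sum_{\ell=0}^LH_\ell z^{-\ell}.$$
*Here $e$ is Gaussian white noise with positive diagonal covariance, the support of $H_0$ is acyclic, and $I-H(z)$ is invertible for $|z|\ge1$. The LDIM is $\kappa$-conditioned if its power spectral density satisfies $\kappa^{-1}I\preceq\Phi_y\preceq\kappa I$ on the unit circle.*

**Definition 2** (Hybrid graph). *The hybrid nodes are the $n$ present nodes $y_i(t)$ and the $n$ past nodes $y_i^-=(y_i(t-1),\dots,y_i(t-L))$. A hybrid graph is a directed acyclic graph on these nodes in which no edge enters a past node. The graph $G^*$ of an LDIM contains $y_i(t)\to y_j(t)$ when $(H_0)_{ji}\ne0$, and $y_i^-\to y_j(t)$ when $(H_\ell)_{ji}\ne0$ for some $\ell\ge1$. Two graphs are equivalent if they have the same skeleton and the same unshielded colliders.*

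A *pair* consists of two distinct hybrid nodes, at least one of which is present. There are $K\le\frac32n^2$ pairs. We set $k_{uv}=1$ if both nodes are present and $k_{uv}=L$ otherwise. The dimension $\dim G$ is the sum of $k_{uv}$ over the edges of $G$.

Let $X(t)$ stack all hybrid nodes, and let $\Sigma$ be its covariance. A record of length $M$ consists of $X(1),\dots,X(M)$, and $\hat\Sigma=M^{-1}\sum_tX(t)X(t)^T$. For a $\kappa$-conditioned LDIM, the eigenvalues of $\Sigma$ lie in $[\kappa^{-1},\kappa]$. We write $\Sigma_{uv|S}$ for conditional covariances. The LDIM is *faithful* if, for every pair, $\Sigma_{uv|S}=0$ occurs only when $S$ d-separates $u$ and $v$ in $G^*$.

## III. Problem statement

For a present node $v$ and disjoint sets $A,S$ of other hybrid nodes, define
$$T(A,v|S)=M\ln\frac{\hat\Sigma_{vv|S}}{\hat\Sigma_{vv|S\cup A}}.$$
Any convention may be used when $\hat\Sigma$ is singular. The quantity $T(u,v|S)$ is the likelihood ratio statistic for the separation of $u$ and $v$ by $S$. When $S$ contains all past nodes other than $u$, it tests the Wiener separations of [1].

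**Definition 3** (Test-based method). *A test-based method fixes a threshold $t_{uv}\ge0$ for each pair, possibly depending on $n,L,M$. It receives the table of all outcomes $\mathbf 1\{T(u,v|S)>t_{uv}\}$, for all pairs and all sets $S$. It returns a graph by an arbitrary, possibly randomized, function of this table.*

The number of tests, the size of the conditioning sets and the computing time are unrestricted. Some restriction on the information received is necessary, because the score is itself a function of the numerical values of the statistics.

Given a graph $G$, choose a topological order in which the past nodes come first. Let $pre(v)$ be the set of predecessors of $v$. Summing over present nodes, define
$$D(G)=\frac12\sum_v\ln\frac{\Sigma_{vv|pa_G(v)}}{\Sigma_{vv|pre(v)}},\qquad \mathrm{Dev}(G)=\sum_vT\big(pre(v)\setminus pa_G(v),\,v\,\big|\,pa_G(v)\big).$$
Neither quantity depends on the chosen order. The first is the expected Kullback–Leibler divergence from the law of $y(t)$ given its past to the best approximation with graph $G$.

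**Definition 4** (BIC search). *The BIC search returns any hybrid graph minimizing*
$$J(G)=\mathrm{Dev}(G)+\dim G\cdot\ln M.\tag{1}$$

This maximizes the conditional likelihood with the usual penalty per parameter. The penalty in [1] counts edges, and the two agree when $L=1$.

**Definition 5** (Gap). *The gap $\Delta$ of an LDIM is the minimum of $D(G)$ over the graphs $G$ that are not equivalent to $G^*$ and satisfy $\dim G\le\dim G^*$. It is infinite if there is no such graph.*

We say that a method *recovers* an LDIM if it returns a graph equivalent to $G^*$ with probability at least $0.99$.

**Problem.** Determine by what factor the record needed by the best test-based method can exceed the record needed by the BIC search.

## IV. Preliminary notions

The letters $C,c$ denote positive absolute constants. The symbol $\mathsf p$ denotes a quantity bounded by $(\kappa nL)^C$. All three may change from line to line. The absolute constant $C_0$ in the statements is chosen last. We write $o(1)$ for a term bounded by $\mathsf pM^{-c}$. Our assumptions on the length make such a term smaller than any prescribed absolute constant, even after summation over all pairs.

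If two jointly stationary centered Gaussian signals $f,g$ have spectra at most $B$, Wick's formula gives
$$\mathrm{Var}\Big(\frac1M\sum_tf(t)g(t)\Big)\le\frac{2B^2}M.\tag{2}$$
In particular, $\|\hat\Sigma-\Sigma\|\le\mathsf p/\sqrt M$ with probability at least $1-10^{-4}$.

**Lemma 1.** *Let $\xi$ be a standard Gaussian vector in $\mathbb R^k$, and let $b\in\mathbb R^k$.*

*(a) If $R\succeq0$ has trace $\nu$ and $\ell>0$, then with probability at least $1-4e^{-\ell}$,*
$$\big|(b+\xi)^TR(b+\xi)-\nu-b^TRb\big|\le\tfrac12b^TRb+2\sqrt{\|R\|\nu\ell}+6\|R\|\ell.$$

*(b) If $r>1$ and $|b|^2\le\sqrt k/(2r)$, then for every $x$,*
$$\Pr(|b+\xi|>x)\le e^{1/(8r)}\Pr(|\xi|>x)^{1-1/r}.$$

Proof: By [15, Lemma 1], $|\xi^TR\xi-\nu|\le2\|R\|_F\sqrt\ell+2\|R\|\ell$ except with probability $2e^{-\ell}$. Moreover, $\|R\|_F^2\le\|R\|\nu$. Except with a further probability $2e^{-\ell}$,
$$|2b^TR\xi|\le2\sqrt{2\ell\|R\|\,b^TRb}\le\tfrac12b^TRb+4\|R\|\ell.$$
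This proves (a).

For (b) we use the classical mixture over signs [16]. By rotation invariance, $b$ may be replaced by a vector with independent symmetric entries $\pm\sqrt s$, where $s=|b|^2/k$. The density of $b+\xi$ relative to that of $\xi$ is then
$$\prod_ie^{-s/2}\cosh(\sqrt s\,\xi_i)\le\prod_ie^{s(\xi_i^2-1)/2}.$$
Since $rs\le1/2$, its $r$-th moment is at most $[e^{-rs/2}(1-rs)^{-1/2}]^k\le e^{kr^2s^2/2}\le e^{1/8}$. Hölder's inequality gives the claim. ∎

**Lemma 2.** *Consider a $\kappa$-conditioned LDIM. Let $f_1,\dots,f_s$ be centered quadratic forms in $X(t)$ that are orthonormal in mean square and have zero conditional mean given the past. Then $Z=M^{-1/2}\sum_tf(X(t))$ can be coupled with a standard Gaussian vector $\xi$ so that $\mathbb E|Z-\xi|\le\mathsf p/\sqrt M$.*

Proof: The summands are martingale differences, so $Z$ has identity covariance. Let $g$ be the standard Gaussian vector obtained by whitening $y(1-L),\dots,y(M)$. Then $Z_i=g^TA_ig-\mathrm{tr}A_i$ for symmetric matrices with $2\|A_i\|_F^2=1$ and $\|A_i\|\le\kappa^2(L+1)/\sqrt M$. For such a vector, [17, Theorem 6.1.1] bounds the Wasserstein distance to $\xi$ by
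$$\Big(s\sum_{i,j}\mathrm{Var}(2g^TA_iA_jg)\Big)^{1/2}.$$
Each variance is at most $8\|A_iA_j\|_F^2\le4\|A_i\|^2$, and $s\le\mathsf p$. ∎

The next standard two-point argument shows that $1/\Delta$ is the natural unit for the length of a record.

**Proposition 1.** *Consider a $\kappa$-conditioned LDIM, and suppose that $M\ge(\kappa nL)^{C_0}$ and $M\Delta\le1/100$. There is a second LDIM, with an inequivalent graph of no greater dimension, whose record is within total variation distance $0.1$ of the first. No method recovers both.*

Proof: Take $G$ attaining $\Delta$. Define the second LDIM by regressing each present node on its parents in $G$. Its graph is $G$ or a subgraph of smaller dimension, so it is not equivalent to $G^*$.

Write the two models in innovation form, with strictly proper predictors $F,F'$ and innovation covariances $\Omega,\Omega'$. Their expected one-step divergence is $\Delta$. The formula for the Gaussian divergence shows that $\Omega-\Omega'$ and the coefficients of $F-F'$ have norm at most $\mathsf p\sqrt\Delta$.

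We have $\|(I-F)^{-1}\|\le\kappa$ on the unit circle, and hence for $|z|\ge1$. Thus the second model is stable, and the two spectra differ by at most $\mathsf p\sqrt\Delta$. The first $L$ observations contribute a divergence of at most $\mathsf p\Delta$. The total divergence is at most $(M+\mathsf p)\Delta\le0.02$, and Pinsker's inequality applies. ∎

## V. Main results

### A. Networks that can be reversed only as a whole

We need two orientations of one skeleton that are distinguished by many small effects, while every other orientation is easy to reject. An *orientation* of a skeleton always means a hybrid graph with that skeleton.

Give the edges symmetric weights $a_{uv}^\epsilon=a_{uv}+\epsilon a'_{uv}$, and give non-edges weight zero. For an orientation $O$, a non-adjacent pair and a set $S$, define
$$\chi_O(u,v)=\sum_{s:\ u\to s\leftarrow v\text{ in }O}a^\epsilon_{us}a^\epsilon_{sv},\qquad q_O(u,v|S)=\sum_{s\notin S}a^\epsilon_{us}a^\epsilon_{sv}-\chi_O(u,v).$$
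Superscripts $0$ and $1$ on $\chi$ and $q$ denote the coefficients of $\epsilon^0$ and $\epsilon^1$.

**Definition 6** (Reversible template). *A reversible template consists of a weighted skeleton and two orientations $G^+,G^-$. On each edge, $a_{uv}$ is a nonzero integer, $|a_{uv}|\le n$ and $|a'_{uv}|\le1$. A past node that has edges is called an input, and its present node must be isolated. Furthermore:*

- *(R1) $\chi^0_{G^+}=\chi^0_{G^-}=0$.*
- *(R2) For every set $F$ of non-adjacent pairs, at most $2n^{3|F|}$ orientations have $\chi^0=0$ outside $F$.*
- *(R3) For $O=G^\pm$, if $q^0_O(u,v|S)=0$, then $q^1_O(u,v|S)\in\{-1,0,1\}$, and this value is $0$ when both nodes are present.*

*The size $m$ of the template is the number of pairs on which $\chi^1_{G^+}\ne\chi^1_{G^-}$.*

If $m\ge1$, the two orientations have different unshielded colliders. By (R2), they are the only orientations with $\chi^0=0$. In the following examples, unused nodes are isolated.

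**Example 1** (Size of order $n^2$). Let $n\ge9$, and let $N$ be the largest odd integer with $3N\le n$. The matrix $U=NI-2\mathbf 1\mathbf 1^T$ is symmetric and has orthogonal rows. The inner product of two distinct rows consists of two terms $-2(N-2)$ and $N-2$ terms $4$. Since $N$ is odd, no proper nonempty subset of these terms sums to zero.

Take present nodes $x_1,\dots,x_N$ and $x'_1,\dots,x'_N$, and inputs $w_1,\dots,w_N$. Use the weights
$$a(x_i,x'_j)=U_{ij},\qquad a(w_k,x_i)=2U_{1i},\qquad a(w_k,x'_1)=1,\qquad a'(w_k,x_1)=\tfrac12,$$
with $a'=0$ elsewhere. In $G^+$ every $x_i$ points to every $x'_j$. In $G^-$ these edges are reversed. Orthogonality gives (R1).

To check (R2), take any other orientation and order the nodes $x_i,x'_j$ topologically. By symmetry, suppose that the last one is primed. The children of the last unprimed node $x_i$ form a proper nonempty subset of the primed nodes. They are exactly the common children of $x_i$ and any other unprimed node. Hence $\chi^0\ne0$ on at least $N-1$ pairs. There are at most $(2N)!\le n^{3(N-1)}$ orientations, so (R2) follows.

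The coefficient $q^1$ can be nonzero on two kinds of pairs.

- On $\{w_k,x'_j\}$ with $j\ne1$, it equals $0$ or $\pm\frac12U_{1j}=\mp1$.
- On $\{x_1,x_i\}$, it vanishes unless some input lies outside $S$. Each such input contributes $-8(N-2)$ to $q^0$, while the primed nodes together contribute at most $4(N-2)$ in absolute value. In that case $q^0\ne0$.

Thus (R3) holds. The size is $m=N(N-1)\ge n^2/38$.

**Example 2** (Degree five and size of order $n$). Let $n\ge15$ and $N=\lfloor n/5\rfloor$. Arrange $2N$ blocks $B_i=\{x_i^{+},x_i^{-}\}$ of present nodes in a ring. Join $x_i^\sigma$ to both nodes of $B_{i+1}$ with weight $\sigma=\pm1$. For each even $i$, add an input $w_i$ with
$$a(w_i,x_i^\sigma)=2,\qquad a(w_i,x_{i-1}^\sigma)=\sigma,\qquad a'(w_i,x_i^+)=1,$$
and let $a'=0$ elsewhere. In $G^+$ the ring edges leave the even blocks. In $G^-$ they leave the odd blocks. The products of weights cancel over each set of common children, which gives (R1).

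For (R2), take an orientation with $\chi^0=0$ outside $F$. Call $i$ *clean* if $F$ contains neither the pair $B_i$ nor a pair from $B_{i-1}\times B_{i+1}$. At a clean index:

1. The two nodes of $B_i$ have equally many common children in $B_{i-1}$ and in $B_{i+1}$.
2. No pair from $B_{i-1}\times B_{i+1}$ has exactly one common child.

Suppose that a ring neighbor $u$ has exactly one child in $B_i$. This child is the later node of $B_i$ in a topological order. By property 1, the opposite neighboring block contains a node $u'$ with a child in $B_i$. Then $u$ and $u'$ violate property 2. Hence each ring neighbor is a parent of both nodes of $B_i$ or a child of both.

If $i+1$ is also clean, the four edges between $B_i$ and $B_{i+1}$ therefore have the same direction. By property 1, the ring edges at $B_i$ then all enter or all leave. So the edges between $B_i$ and $B_{i+1}$ are determined by those between $B_{i-1}$ and $B_i$, apart from at most $2|F|$ exceptional indices. With no exceptional index the orientation is $G^\pm$. Otherwise there are at most $16^{2|F|}\le n^{3|F|}$ possibilities.

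Finally, $q^1\in\{0,\pm1\}$ on the pairs $\{w_i,x_{i+1}^\sigma\}$. The only other case with $q^1\ne0$ is the pair $B_i$, for even $i$, with $w_i\notin S$. There $q^0\ge4-2>0$. Thus (R3) holds, and $m=2N\ge n/5$.

### B. A lower bound for all test-based methods

**Theorem 1.** *Let $n\ge9$, $L\ge1$ and $M_0\ge(nL)^{C_0}$. There is a finite family of faithful, $2$-conditioned LDIMs with the following properties.*

*(i) Every member has gap at least $1/M_0$, and some member has gap at most $51/M_0$.*

*(ii) The BIC search recovers every member whenever $M_0\le M\le n^2LM_0$.*

*(iii) No test-based method recovers every member if*
$$M\le c\,\frac{n^2\sqrt L}{\ln n}\,M_0.$$

*For $n\ge15$, the same holds for a family whose hybrid graphs have degree at most five, with $n$ in place of $n^2$ in (iii).*

Proof: Fix the template of Example 1 or Example 2. We prove (iii) for all $M\le m\sqrt LM_0/(4000\ln n)$.

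*Step 1: the family.* Set
$$\rho=M_0^{-1/5},\qquad\epsilon=10\sqrt{\rho/m}.$$
An edge with gain $g$ has transfer function $g$ if it leaves a present node, and $gz^{-L}$ if it leaves a past node. All noises have unit variance. The family consists of:

- the empty network;
- for each pair, two networks with that single edge, with gains $\rho^2$ and $\rho^{9/4}$;
- two *twins*, with graphs $G^+$ and $G^-$ and gains $\rho a^\epsilon_{uv}$.

All members are stable and $2$-conditioned, since $\|H(z)\|\le\mathsf p\rho$ for $|z|\ge1$. In a single-edge network, $\Sigma_{uv|S}$ vanishes on every pair except the edge. On the edge, its norm is $1+O(\rho)$ times the gain.

In a twin, the present nodes and the last coordinates of the inputs form a static Gaussian model with graph $G^*=G^\pm$. They are independent of all other coordinates of $X(t)$. Almost all gains make such a model faithful [4], so we move the gains by at most $\rho^3$ to ensure faithfulness.

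On an edge of a twin, $|\Sigma_{uv|S}|\ge\rho/2$. On a non-adjacent pair, the second-order term of $\Sigma_{uv}$ sums the products of weights over the common neighbors that are not common children. Conditioning subtracts the products over the common neighbors in $S$. Therefore
$$\Sigma_{uv|S}=\rho^2\big(q^0_{G^*}+\epsilon q^1_{G^*}\big)(u,v|S)\,\iota+O(\mathsf p\rho^3),\tag{3}$$
where $\iota$ is the last coordinate vector of $\mathbb R^{k_{uv}}$. Here we used $\epsilon^2\le100\rho$.

*Step 2: the statistics.* Assume that
$$\rho^{-17/4}\le M\le n^2L\rho^{-5}.\tag{4}$$
Drive all members by the same noise, and let $E(t)$ stack this noise as $X(t)$ stacks $y$. Apply Lemma 2 to the empty network. It allows us to replace the sums $M^{-1/2}\sum_tE_u(t)E_v(t)$ by independent vectors $\zeta_{uv}\sim N(0,I_{k_{uv}})$, with an error $\mathsf p/\sqrt M$ outside an event of probability $10^{-4}$.

For a fixed member, $X=E+\rho R$, where $R$ has spectrum at most $\mathsf p$. By (2), with probability at least $0.999$ we have $\|\hat\Sigma-\Sigma\|\le\mathsf p/\sqrt M$ and, on every pair,
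$$|\zeta_{uv}|\le\mathsf p,\qquad\sqrt M(\hat\Sigma_{uv}-\Sigma_{uv})=\zeta_{uv}+O(\mathsf p\rho).$$

Both $\Sigma$ and $\hat\Sigma$ equal $I+O(\mathsf p\rho)$. Consequently, replacing $\Sigma$ by $\hat\Sigma$ changes $\Sigma_{uS}\Sigma_{SS}^{-1}\Sigma_{Sv}$ by $O(\mathsf p\rho/\sqrt M)$. Substitute these estimates in
$$T(A,v|S)=-M\ln\Big(1-\hat\Sigma_{vA|S}\hat\Sigma_{AA|S}^{-1}\hat\Sigma_{Av|S}\big/\hat\Sigma_{vv|S}\Big).$$
We obtain, simultaneously for all $A,v,S$,
$$\sqrt{T(A,v|S)}=(1+O(\mathsf p\rho))\,\Big|\big(\sqrt M\,\Sigma_{uv|S}+\zeta_{uv}\big)_{u\in A}\Big|+O(\mathsf p\rho).\tag{5}$$
Thus all tests on one pair see the same noise. In a twin, when $q^0=0$, equation (3) gives
$$\sqrt M\,\Sigma_{uv|S}=\theta q^1\iota+o(1),\qquad\theta^2=M\rho^4\epsilon^2=\frac{100M}{mM_0}.\tag{6}$$

*Step 3: the score.* Suppose also that $M\ge M_0$. By (5), $J(G^*)\le\mathsf p\ln M$. Consider any $G$ with $J(G)\le J(G^*)$. Every pair that is non-adjacent in $G$, with $v$ its later node, must satisfy
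$$|\Sigma_{uv|pa_G(v)}|\le\mathsf p\sqrt{\ln M/M}<\rho^{9/4}/2.\tag{7}$$
Hence $G$ contains the true skeleton. Let $F$ be its set of additional adjacencies, and let $O$ be the orientation it induces on the true skeleton.

In a twin, a common neighbor of such a pair in the true skeleton lies outside $pa_G(v)$ exactly when it is a common child in $O$. Therefore
$$q_{G^*}(u,v|pa_G(v))=\chi_O(u,v)-\chi_{G^*}(u,v).$$
Since $q^0$ is an integer, (3), (7) and (R1) imply that $\chi_O^0=0$ outside $F$. Equations (5) and (6) now give
$$J(G)-J(G^*)=\sum_{\{u,v\}\in F}\big(k_{uv}\ln M-|\zeta_{uv}|^2\big)+|\mu|^2+2\langle\mu,\zeta\rangle+o(1).\tag{8}$$
Here $\mu_{uv}=\theta(\chi^1_O-\chi^1_{G^*})(u,v)\,\iota$ on the pairs that are non-adjacent in $G$, and $\mu_{uv}=0$ elsewhere. For the other members of the family, (8) holds with $\mu=0$.

The vector $\mu$ depends only on $(F,O)$. We can write $|\mu|^2+2\langle\mu,\zeta\rangle=|\mu|^2+2|\mu|g\ge-g^2$, with $g$ standard Gaussian. By (R2), there are at most $2n^{3x}K^x\le n^{6x}$ relevant choices of $(F,O)$ with $|F|=x\ge1$. With probability at least $0.999$, a union bound gives $g^2\le Cx\ln n$ for all these choices, and $|\zeta_{uv}|^2\le Ck_{uv}\ln n$ for all pairs. Since $\ln M\ge C_0\ln n$, expression (8) is positive whenever $F\ne\emptyset$.

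If $F=\emptyset$, the only possible inequivalent graph is that of the other twin. For it, $|\mu|^2=m\theta^2\ge100$, so (8) is positive unless $g<-4$. This proves (ii).

For (i), take $M=M_0$ and use (5) with $\Sigma$ in place of $\hat\Sigma$ and $\zeta=0$. A graph of dimension at most $\dim G^*$ either omits a true adjacency or has the true skeleton. The graph of the other twin has $2M_0D(G)=100+o(1)$. Every other inequivalent graph of this kind has $2M_0D(G)\ge c\rho^{-1/2}$.

*Step 4: the thresholds.* Suppose that a test-based method recovers every member. If $M<\rho^{-17/4}$, the record of a single feedthrough of gain $\rho^{9/4}$ has divergence $(M+L)\rho^{9/2}/2\le\rho^{1/4}$ from that of the empty network. No method recovers both. We may therefore assume (4).

Let $\omega_{uv}=\mathbf 1\{|\zeta_{uv}|^2>t_{uv}\}$. These bits are independent. Let $\mathcal T(\omega)$ be the table in which every test on the pair $\{u,v\}$ has outcome $\omega_{uv}$. The density of $|\zeta_{uv}|$ is bounded by an absolute constant. By (5), the empty network thus produces $\mathcal T(\omega)$ with probability at least $0.998$.

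If $t_{uv}\ge M\rho^4/4$ for some pair, the network with gain $\rho^{9/4}$ on that pair also produces $\mathcal T(\omega)$ with probability at least $0.998$. Indeed, $\sqrt M\rho^2\ge\rho^{-1/8}$ dominates both $\sqrt M\rho^{9/4}$ and $|\zeta_{uv}|$. This contradicts recovery. Hence
$$t_{uv}<M\rho^4/4\quad\text{for all pairs}.\tag{9}$$

By (9), the network with gain $\rho^2$ on $\{u,v\}$ produces $\mathcal T(\omega^{uv})$ with probability at least $0.998$, where $\omega^{uv}$ is $\omega$ with that bit set to one. Let $f(\omega)$ be the probability that the method returns a nonempty graph on $\mathcal T(\omega)$. Then
$$\mathbb Ef(\omega)\le0.012,\qquad\mathbb Ef(\omega^{uv})\ge0.988.$$
Put $Y=\sum\omega_{uv}$ and $\Lambda=\mathbb EY$. Independence gives $\mathbb E[\omega_{uv}f(\omega)]=\mathbb E\omega_{uv}\cdot\mathbb Ef(\omega^{uv})$. Summing and applying the Cauchy–Schwarz inequality, we find
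$$0.988\,\Lambda\le\mathbb E[Yf(\omega)]\le\sqrt{0.012\,(\Lambda+\Lambda^2)}.$$
It follows that $\Lambda\le0.0125$. So the levels of all pairs must have a small sum, however the outcomes are processed.

*Step 5: the twins give the same table.* Consider either twin. By (3), (5) and (9), every test on an adjacent pair rejects, and so does every test with $q^0\ne0$. By (R3) and (6), every remaining test satisfies
$$\sqrt T=|\zeta_{uv}+j\theta\iota|+o(1),\qquad j\in\{-1,0,1\},$$
and $j$ can be nonzero only for a pair containing a past node.

Lowering each $\sqrt{t_{uv}}$ by $o(1)$ raises the sum of the levels to at most $0.013$. Take $r=20\ln n$. Our bound on $M$ gives $\theta^2\le\sqrt L/(2r)$. By Lemma 1(b) and concavity, the probability that some remaining test rejects, or that (5) fails, is at most
$$0.001+0.013+2e^{1/(8r)}K^{1/r}(0.013)^{1-1/r}<0.05.$$

With probability at least $0.95$, a test therefore rejects exactly when its pair is adjacent or $q^0\ne0$. By (R1), this table is the same for the two twins. Their graphs are inequivalent, so the method errs on one of them with probability above $0.47$. This contradiction proves (iii). ∎

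Corrections for degrees of freedom that multiply the statistics by $1+O(\mathsf p/M)$ do not affect the theorem, since (5) absorbs them.

### C. A matching upper bound

We first describe the Wiener separation statistics of an arbitrary LDIM. Fix a present node $v$ and a set $P$ of other nodes that contains all past nodes. Write the population regression as $X_v=\beta^TX_P+\sigma\eta$, with $\eta$ of unit variance, and put
$$b=\sqrt M\,\Sigma_{PP}^{1/2}\beta/\sigma.$$
For $A\subseteq P$, let $\Pi_A$ be the orthogonal projection onto the span of the columns of $\Sigma_{PP}^{-1/2}$ indexed by $A$.

**Lemma 3.** *Consider a $\kappa$-conditioned LDIM, with $M\ge(\kappa nL)^{C_0}$. Then*
$$M\ln\frac{\Sigma_{vv|P\setminus A}}{\Sigma_{vv|P}}\le|\Pi_Ab|^2,\qquad\kappa^{-2}\Pi_A\preceq\sum_{u\in A}\Pi_u\preceq\kappa^2\Pi_A.\tag{10}$$
*Moreover, there are standard Gaussian vectors $\xi=\xi_{v,P}$ such that, with probability at least $0.999$, for all $v,P,A$,*
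$$\Big|\,T(A,v|P\setminus A)-|\Pi_A(b+\xi)|^2\Big|\le1\tag{11}$$
*whenever either term is at most $\mathsf p$. For each fixed order, the vectors $\xi_{v,pre(v)}$ are independent.*

Proof: Removing the regressors in $A$ increases the residual variance by
$$\min_{\beta':\ \beta'_A=0}(\beta-\beta')^T\Sigma_{PP}(\beta-\beta')=\sigma^2|\Pi_Ab|^2/M.$$
This gives the first inequality in (10).

Let $V$ consist of the columns of $\Sigma_{PP}^{-1/2}$ indexed by $A$. Then $\Pi_A=V(V^TV)^{-1}V^T$. The sum $\sum_{u\in A}\Pi_u$ has the same form, with $V^TV$ replaced by its block diagonal. Both of these matrices have eigenvalues in $[\kappa^{-1},\kappa]$, which gives the second part of (10).

Since $P$ contains the past, $\eta(t)$ is a linear function of $e(t)$. The entries of $\Sigma_{PP}^{-1/2}X_P\eta$ are therefore orthonormal quadratic forms with zero conditional mean given the past. Entries belonging to different nodes of one order are orthogonal, because the later residual is independent of all the other factors.

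Apply Lemma 2 once, to an orthonormal basis of all centered quadratic forms with zero conditional mean. This provides the vectors $\xi_{v,P}$ simultaneously, with the stated independence. Together with (2), it shows that, with probability at least $0.999$, all the least squares estimates satisfy
$$\sqrt M\,\Sigma_{PP}^{1/2}\hat\beta/\sigma=b+\xi+O(\mathsf p/\sqrt M).$$
Finally, $T=M\ln(1+W/M)$, where
$$W=\frac M{\hat\sigma^2}\min_{\beta':\ \beta'_A=0}(\hat\beta-\beta')^T\hat\Sigma_{PP}(\hat\beta-\beta').$$
Replacing $\hat\Sigma_{PP}$ and $\hat\sigma^2$ by their population values changes $W$ by a factor $1+O(\mathsf p/\sqrt M)$. This proves (11). ∎

We use the sparsest permutation rule of Raskutti and Uhler [9] on the hybrid nodes. For each order $\pi$ of the present nodes, let $\hat G_\pi$ contain the edge $u\to v$, for $u\in pre(v)$, exactly when
$$T(u,v\,|\,pre(v)\setminus\{u\})>t_{uv}.$$
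The rule returns a graph $\hat G_\pi$ of least dimension. It is test-based and uses only Wiener separations.

**Theorem 2.** *Take $t_{uv}=k_{uv}+C_1\sqrt{k_{uv}}\ln n$, with $C_1$ a large absolute constant. The rule recovers every $\kappa$-conditioned LDIM for which*
$$M\ge(\kappa nL)^{C_0},\qquad M\Delta\ge C\kappa^4n^2\sqrt L\ln n.$$

Proof: Work on the event of Lemma 3. In a topological order $\pi^*$ of $G^*$, every non-parent $u$ has $\Pi_ub=0$. By Lemma 1(a) and a union bound over the pairs, all the corresponding tests accept with probability at least $0.999$. The returned graph then has dimension at most $\dim G^*$.

For each triple $(v,P,A)$, apply Lemma 1(a) to $R=\sum_{u\in A}\Pi_u$. Its norm is at most $\kappa^2$, and its trace is $\nu=\sum_{u\in A}k_{uv}\le2nL$. There are at most $n2^{3n}$ triples, so we take $\ell=Cn$. With probability at least $0.999$, every triple satisfies
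$$\sum_{u\in A}|\Pi_u(b+\xi)|^2\ge\nu+\tfrac12b^TRb-C\kappa^2n\sqrt L.$$

If all tests with $u\in A$ accept, (11) bounds the left side by $\nu+Cn\sqrt L\ln n$. Hence, by (10),
$$|\Pi_Ab|^2\le\kappa^2b^TRb\le C\kappa^4n\sqrt L\ln n.$$
Summing over the nodes gives $2MD(\hat G_\pi)\le C\kappa^4n^2\sqrt L\ln n$ for every order $\pi$. The returned graph therefore has $D<\Delta$. By the definition of the gap, it is equivalent to $G^*$. ∎

### D. The likelihood also improves the worst case

Theorem 1 concerns a particular family. The likelihood also gives a polynomial gain over the whole class of networks with a given gap.

Let $\gamma=C_2n\sqrt L$, with $C_2$ a large absolute constant, and form the graphs $\hat G_\pi$ with thresholds $t_{uv}=k_{uv}+\gamma$. Let $\nu(G)$ be the sum of $k_{uv}$ over the pairs that are non-adjacent in $G$. The *likelihood-checked search* keeps only the candidates satisfying
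$$\mathrm{Dev}(\hat G_\pi)\le\nu(\hat G_\pi)+\gamma,\tag{12}$$
and returns one of least dimension. If none remains, it returns the empty graph.

**Theorem 3.** *The likelihood-checked search recovers every $\kappa$-conditioned LDIM for which*
$$M\ge(\kappa nL)^{C_0},\qquad M\Delta\ge C\kappa^2n^{3/2}\sqrt L\ln n.$$

Proof: Work on the event of Lemma 3. Each of the three further events below has probability at least $0.999$.

First apply Lemma 1(a), with $\ell=Cn$, to all projections $\Pi_u$. For $C_2$ large, every test with $|\Pi_ub|^2\le\gamma/4$ accepts, and every test with $|\Pi_ub|^2\ge3\gamma$ rejects.

Consider a topological order $\pi^*$ of $G^*$ and a true edge $u\to v$. Let $A$ consist of $u$ and the predecessors of $v$ that are not its parents. Deleting the edge gives a graph with $D\ge\Delta$, so (10) yields
$$2M\Delta\le|\Pi_Ab|^2\le\kappa^2|\Pi_ub|^2.$$
Thus $\hat G_{\pi^*}=G^*$. By (11), its deviance is within $n$ of a chi-square variable with $\nu(G^*)\le2n^2L$ degrees of freedom. The second event is that it passes (12).

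Now consider any order $\pi$. Its candidate omits the deterministic set of pairs with $|\Pi_ub|^2\le\gamma/4$, together with some number $x$ of other pairs. There are at most $n!K^x$ possibilities for a given $x$. Let $A_v$ be the set omitted at node $v$, and put $Q=\sum_v|\Pi_{A_v}b_v|^2$. By (10),
$$2MD(\hat G_\pi)\le Q,\qquad x\le4\kappa^2Q/\gamma.$$

For the third event, apply Lemma 1(a) to the direct sum of the projections $\Pi_{A_v}$, with $\ell=C(n+x)\ln n$, and take a union bound over all possibilities. Every candidate passing (12) then satisfies
$$Q/2\le\gamma+n+2\sqrt{2n^2L\ell}+6\ell\le Cn\sqrt{L(n+x)}\,\ln n,$$
where we used $n+x\le3n^2$.

If $x\le n$, this gives $Q\le Cn^{3/2}\sqrt L\ln n$. If $x>n$, substituting the bound on $x$ gives $Q\le C\kappa^2n\sqrt L\ln^2n$. In both cases $D(\hat G_\pi)<\Delta$. The returned graph has dimension at most $\dim G^*$, so it is equivalent to $G^*$. ∎

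**Corollary 1.** *Let $n\ge9$ and $0<\delta\le(nL)^{-C}$, with $C$ a large absolute constant. Consider all $2$-conditioned LDIMs with gap at least $\delta$. The least length at which some test-based method recovers all of them lies between*
$$\frac{c\,n^2\sqrt L}{\delta\ln n}\qquad\text{and}\qquad\frac{Cn^2\sqrt L\ln n}{\delta}.$$
*The likelihood-checked search recovers all of them from $Cn^{3/2}\sqrt L\ln n/\delta$ samples.*

Proof: Apply Theorem 1 with $M_0=\lfloor1/\delta\rfloor$, and then Theorems 2 and 3. ∎

## VI. Conclusion

For well-conditioned Gaussian networks with finite impulse responses and no algebraic loops, the largest loss caused by reducing a long record to fixed-level test outcomes is $n^2\sqrt L$, up to logarithmic factors in $n$. The ordinary BIC search realizes this full saving on an explicit family. This gives a precise form to the advantage suggested by the simulations in [1].

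The separating networks are weakly coupled and contain near cancellations. Their records have polynomial length with a large exponent, so the theorems make no numerical prediction for small benchmarks. They also do not assert that the BIC is at least as good as tests on every network, and they do not address computing time. The remaining logarithmic factors, the exact loss at bounded degree, and the optimality of the exponent $3/2$ in Theorem 3 are left open.

## References

[1] Biparva, D. and Materassi, D., "Score-and-search methods for the recovery of structure in networks of dynamic systems."

[2] Dimovska, M. and Materassi, D., "A control theoretic look at Granger causality: extending topology reconstruction to networks with direct feedthroughs," *IEEE Transactions on Automatic Control*, vol. 66, no. 2, pp. 699–713, 2021.

[3] Quinn, C. J., Coleman, T. P., Kiyavash, N., and Hatsopoulos, N. G., "Estimating the directed information to infer causal relationships in ensemble neural spike train recordings," *Journal of Computational Neuroscience*, vol. 30, no. 1, pp. 17–44, 2011.

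[4] Spirtes, P., Glymour, C., and Scheines, R., *Causation, Prediction, and Search*, 2nd ed. MIT Press, 2000.

[5] Cowell, R. G., "Conditions under which conditional independence and scoring methods lead to identical selection of Bayesian network models," in *Conference on Uncertainty in Artificial Intelligence*, 2001.

[6] Kalisch, M. and Bühlmann, P., "Estimating high-dimensional directed acyclic graphs with the PC-algorithm," *Journal of Machine Learning Research*, vol. 8, pp. 613–636, 2007.

[7] Uhler, C., Raskutti, G., Bühlmann, P., and Yu, B., "Geometry of the faithfulness assumption in causal inference," *The Annals of Statistics*, vol. 41, no. 2, pp. 436–463, 2013.

[8] van de Geer, S. and Bühlmann, P., "$\ell_0$-penalized maximum likelihood for sparse directed acyclic graphs," *The Annals of Statistics*, vol. 41, no. 2, pp. 536–567, 2013.

[9] Raskutti, G. and Uhler, C., "Learning directed acyclic graph models based on sparsest permutations," *Stat*, vol. 7, e183, 2018.

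[10] Gao, M., Wang, Y., and Aragam, B., "Optimal structure learning and conditional independence testing," arXiv:2507.05689, 2025.

[11] Franquesa Monés, M., Zhang, J., and Uhler, C., "On the number of conditional independence tests in constraint-based causal discovery," arXiv:2603.21844, 2026.

[12] Scutari, M., Graafland, C. E., and Gutiérrez, J. M., "Who learns better Bayesian network structures: accuracy and speed of structure learning algorithms," *International Journal of Approximate Reasoning*, vol. 115, pp. 235–253, 2019.

[13] Reale, M., Lin, A., Tunnicliffe Wilson, G., Price, C., and Robertson, B., "Graphical identification of structural vector autoregressions through lag exclusions: consistency and reliability," arXiv:2611.40799, 2026.

[14] Kleibergen, F., "Pivotal statistics for testing structural parameters in instrumental variables regression," *Econometrica*, vol. 70, no. 5, pp. 1781–1803, 2002.

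[15] Laurent, B. and Massart, P., "Adaptive estimation of a quadratic functional by model selection," *The Annals of Statistics*, vol. 28, no. 5, pp. 1302–1338, 2000.

[16] Ingster, Y. I. and Suslina, I. A., *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[17] Nourdin, I. and Peccati, G., *Normal Approximations with Malliavin Calculus: From Stein's Method to Universality*. Cambridge University Press, 2012.
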